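# The Range of Dependency between Normalized Random Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the choice of Lévy measure can move the dependency between normalized random measures (NRMs) built by superposition and subsampling. For two NRMs with shared mass $c$ and private masses $a$ and $b$, the attainable correlations are exactly
$$\frac{c}{a+b+c}<r<\frac{c}{\sqrt{(a+c)(b+c)}}.$$
Dirichlet processes already attain all of these values. As the prior variance vanishes, the lower end rises to $2c/(a+b+2c)$, and this is also sharp. For an NRM and a subsample of it, we then find the best lower and upper bounds on the covariance at every variance of the subsample. The extremal model for the lower bound is uniform on a Poisson number of atoms. Finally, the results are applied to time-dependent and hierarchical networks.

## 1 Introduction

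This paper gives sharp bounds on the dependencies in networks of NRMs. Chen, Buntine and Ding [CBD12] build such networks by superposition, subsampling and point transition, extending the Dirichlet process construction of [LGF10] to general Lévy measures. Their covariances are double integrals of the Laplace exponent, and these do not show what the extra generality makes possible. For instance, can two NRMs share half of their mass and be almost uncorrelated? We show that they cannot: if the masses are equal, the correlation exceeds $1/3$ for every Lévy measure.

Related constructions are given in [RT09, CRBT13]. Exact correlation formulas were derived by Griffin *et al.* [GKS13] and Lijoi *et al.* [LNP14], and Franzolini *et al.* [FLPR25] express them through probabilities of ties. Before normalization, the correlation does not depend on the Lévy measure, provided it exists [FFRW12]. It equals $c/\sqrt{(a+c)(b+c)}$, which [GKS13] use as an approximation for NRMs. That this value is an upper bound is easy, and is analogous to the maximal correlation bounds for partial sums in [DKS01, Yu08]. To our knowledge, the lower bounds and the extremal results at a given variance are new. They also give the exact worst-case error of that approximation.

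Section 2 reviews NRMs, and Section 3 reduces the operations to a family of pairs with three mass parameters. The bounds are developed in Section 4 and applied to the operations in Section 5. All proofs are in Appendix A.

## 2 Background

This section fixes the notation. We use the marking theorem and the Mecke formula for Poisson processes, for which see [LP17].

**Jump measure:** A jump measure is a measure $\rho$ on $(0,\infty)$ with infinite total mass and $\int\min(1,s)\,\rho(ds)<\infty$. Its Laplace exponent is
$$\psi(w)=\int(1-e^{-ws})\,\rho(ds).$$
The function $\psi$ increases from $0$ to $\infty$. Both $\psi'$ and $-\psi''$ are positive and strictly decreasing on $(0,\infty)$.

**Normalized random measure:** Let $H$ be a probability measure on $\mathbb X$, and let $(J_k,x_k)$ be the points of a Poisson process with mean measure $m\,\rho(ds)H(dx)$. Then $\tilde\mu=\sum_kJ_k\delta_{x_k}$ is a completely random measure (CRM), and $\mu=\tilde\mu/\tilde\mu(\mathbb X)$ is the NRM with mass $m$. Multiplying all jumps by a constant does not change $\mu$.

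We write $g_{\theta,\beta}(ds)=\theta s^{-1}e^{-s/\beta}ds$ for the Gamma jump measure. Its exponent is $\theta\log(1+\beta w)$, and it yields the Dirichlet process (DP) with concentration $\theta m$. The normalized generalized Gamma (NGG) has $\rho(ds)\propto s^{-1-\sigma}e^{-s}ds$.

## 3 Operations

This section recalls the operations of [CBD12] and the second moments they produce. As in Section 5.1 of that paper, all measures in a network have the same $\rho$ and $H$.

### 3.1 Operations on NRMs

Each operation acts on the underlying CRMs, and the result is normalized.

**Superposition:** $\xi\oplus\xi'$ is obtained by adding two independent CRMs.

**Subsampling:** $S^q(\xi)$ keeps each atom $x_k$ independently with probability $q(x_k)$.

**Point transition:** $T(\xi)$ moves each atom independently by a Markov kernel and keeps its jump.

### 3.2 Overlapping pairs

**Overlapping pair:** Let $c>0$ and $a,b\ge0$ with $a+b>0$. Take independent NRMs $\xi_0,\xi_1,\xi_2$ with masses $c,a,b$, omitting any of mass zero. The overlapping pair with masses $(a,b,c)$ is
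$$\mu_1=\xi_0\oplus\xi_1,\qquad \mu_2=\xi_0\oplus\xi_2.$$
We put $m_1=a+c$, $m_2=b+c$, $M=a+b+c$ and $Z_i=\tilde\mu_i(\mathbb X)$.

Any two dependent measures built from independent NRMs by superposition and constant-rate subsampling form such a pair. This follows by marking each atom with the set of measures it reaches.

Define
$$K(u,v)=\mathbb E\,e^{-uZ_1-vZ_2}=e^{-a\psi(u)-b\psi(v)-c\psi(u+v)},$$
$$I(a,b,c)=\int_0^\infty\!\!\int_0^\infty-\psi''(u+v)\,K(u,v)\,du\,dv .$$

**Lemma 1 (Second moments, [GKS13, LNP14]).** *Let $\gamma=c\,I(a,b,c)$ and $\tau_i=m_iI(0,0,m_i)$. Then*
$$\operatorname{Cov}(\mu_1(B),\mu_2(B))=\gamma\,H(B)(1-H(B)),\qquad \operatorname{Var}\mu_i(B)=\tau_i\,H(B)(1-H(B)).$$

Thus for $0<H(B)<1$ the correlation is $r=\gamma/\sqrt{\tau_1\tau_2}$.

**Remark.** We use this form because the superposition formula printed in [CBD12] needs a correction. For a DP, that formula is infinite when the other masses sum to at most $1$.

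## 4 Bounds for Overlapping Pairs

In this section the masses are fixed and $\rho$ varies. It is first unrestricted, then required to give a small variance, and then required to give a prescribed variance.

### 4.1 The range of the correlation

The lower bound comes from an identity that writes the covariance as a multiple of the average variance plus two nonnegative terms. For a random function $F(s,t)$ and a function $G(u,v)$, let
$$\|F\|^2=\iint \mathbb E\big[F(s,t)^2\big]\,st\,\rho(ds)\rho(dt),\qquad [G]=\int_0^\infty\!\!\int_0^\infty G\,K\,du\,dv .$$

**Lemma 2 (Covariance identity).** *Let $F_i(s,t)=m_i/(s+t+Z_i)$, $X=\psi'(u)-\psi'(u+v)$ and $Y=\psi'(v)-\psi'(u+v)$. Then*
$$\frac Mc\,\gamma=\frac{\tau_1+\tau_2}{2}+\frac12\|F_1-F_2\|^2+ab\,[XY].$$

**Theorem 1 (Range of the correlation).** *For every jump measure,*
$$\frac cM\cdot\frac{\tau_1+\tau_2}{2}<\gamma\le\frac cM. \tag{1}$$
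*As $\rho$ ranges over all jump measures, the set of values of $r$ is the open interval*
$$\left(\frac{c}{a+b+c},\ \frac{c}{\sqrt{m_1m_2}}\right).$$
*Every value in it is attained by $\rho=g_{\theta,1}$ for some $\theta>0$.*

The endpoints are the Jaccard and cosine coefficients of the overlap. By (1), $r$ tends to the Jaccard coefficient whenever $\tau_1,\tau_2\to1$. Each measure is then dominated by its largest jump, and the limit is the collision probability of min-wise hashing [Bro97]. The theorem says that no other way of spreading the weights gives less correlation.

**Remark.** The NGG therefore gives no correlation that a DP cannot give. A common jump measure is needed for this conclusion. If $a,b>0$ and only the jumps of $\xi_0$ are multiplied by $t$, the correlation tends to $0$ as $t\to0$ and to $1$ as $t\to\infty$.

### 4.2 Small variance

The DP approaches the cosine coefficient as its variance vanishes. When $m_1\ne m_2$, other NRMs need not do so.

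**Theorem 2 (Range at small variance).** *There is a constant $C=C(a,b,c)$ such that, for every jump measure,*
$$r\ge\frac{2c}{m_1+m_2}-C\tau_1 .$$
*The limits of $r$ along sequences of jump measures with $\tau_1\to0$ are exactly the points of*
$$\left[\frac{2c}{m_1+m_2},\ \frac{c}{\sqrt{m_1m_2}}\right].$$

The new lower endpoint is the Dice coefficient. It is approached by adding rare jumps of two very different sizes to an almost deterministic CRM.

### 4.3 Fixed variance

The superposition and subsampling theorems of [CBD12] concern the case $b=0$, where $\mu_2$ is a component of $\mu_1$. Here the extremal problem can be solved at every variance.

**Theorem 3 (Covariance at a given variance).** *Let $b=0$, $q=c/M$ and $\tau=\tau_2$. Take independent $N\sim\mathrm{Poisson}(\lambda)$ and $N'\sim\mathrm{Poisson}(\lambda(1-q)/q)$, where $\lambda>0$ is the unique solution of $\mathbb E[1/\max(N,1)]=\tau$. Then*
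$$\mathbb E\left[\frac{1}{N+N'};\,N>0\right]+q\,e^{-\lambda/q}\;<\;\gamma\;<\;q\left(1-(1-\tau)^{1/q}\right).$$
*For all $q,\tau\in(0,1)$, the two bounds are the infimum and the supremum of $\gamma$ over the jump measures with $\tau_2=\tau$.*

**Remark.** For the DP, $\gamma=q\tau$, so it is extremal on neither side. The lower bound corresponds to a Poisson number of equal jumps, with a single much smaller jump taking all the weight when that number is zero. The upper bound corresponds to a measure that is either a point mass or equal to $H$. We do not determine the corresponding curves when $a$ and $b$ are both positive.

## 5 Dependencies and Networks

This section applies the bounds, first to single operations and then to networks.

### 5.1 Dependencies via operations

**Corollary 1 (Superposition).** *Let $\xi_1,\dots,\xi_n$, $n\ge2$, be independent NRMs with positive masses $M_j$. Let $q=M_k/\sum_jM_j$ and $0<H(B)<1$. As $\rho$ varies, the correlation of $\xi_k(B)$ and $(\xi_1\oplus\dots\oplus\xi_n)(B)$ takes exactly the values in $(q,\sqrt q)$.*

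**Corollary 2 (Subsampling).** *Let $\mu$ have mass $M$, and let the rate $q(\cdot)$ have mean $\bar q=\int q\,dH\in(0,1)$. Put $H_q(dx)=q(x)H(dx)/\bar q$. If $0<H_q(B)<1$, then*
$$\operatorname{Corr}\big(\mu(B),S^q(\mu)(B)\big)=r\,\sqrt{\frac{H_q(B)(1-H_q(B))}{H(B)(1-H(B))}},$$
*where $r$ is the correlation of the pair with masses $(M(1-\bar q),0,M\bar q)$. As $\rho$ varies, $r$ takes exactly the values in $(\bar q,\sqrt{\bar q})$.*

### 5.2 Time-dependent and hierarchical models

**Corollary 3 (Autocorrelation).** *Consider the chain $\mu'_k=T(S^q(\mu'_{k-1}))\oplus\xi_k$ of [CBD12] with constant $q\in(0,1)$. Suppose that $\mu'_1$ has mass $m$, each $\xi_k$ has mass $(1-q)m$, and the kernel of $T$ preserves $H$. Let $(x_n)$ be the Markov chain with this kernel and $x_0\sim H$. For $n\ge1$ and $0<H(B)<1$,*
$$\operatorname{Corr}\big(\mu'_k(B),\mu'_{k+n}(B)\big)=r_n\operatorname{Corr}\big(1_B(x_0),1_B(x_n)\big),\qquad \frac{q^n}{2-q^n}<r_n<q^n .$$
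*Each bound is approached by DPs at all lags simultaneously.*

So the jump measure changes the autocorrelation by less than a factor of two at every lag. In particular, power-law weights cannot lengthen the memory of the chain, as measured by the decay of its autocorrelation.

**Corollary 4 (Hierarchies).** *Let $(\rho,H)$ be random, and draw an overlapping pair with masses $(a,b,c)$ conditionally on it. If $\mu_1(B)$ and $\mu_2(B)$ have positive variances, their correlation exceeds $c/M$.*

This covers a base measure that is itself an NRM. It also covers a common random factor in the masses, such as the Gamma factor that turns an NGG into a Pitman–Yor process.

## References

[Bro97] A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[CBD12] C. Chen, W. Buntine and N. Ding. Theory of dependent hierarchical normalized random measures. arXiv:1205.4159, 2012.

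[CRBT13] C. Chen, V. Rao, W. Buntine and Y. W. Teh. Dependent normalized random measures. *ICML*, 2013.

[DKS01] A. Dembo, A. Kagan and L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli* 7, 2001.

[FFRW12] N. Foti, J. Futoma, D. Rockmore and S. Williamson. A unifying representation for a class of dependent random measures. arXiv:1211.4753, 2012.

[FLPR25] B. Franzolini, A. Lijoi, I. Prünster and G. Rebaudo. Multivariate species sampling models. arXiv:2503.24004, 2025.

[GKS13] J. Griffin, M. Kolossiatis and M. Steel. Comparing distributions by using dependent normalized random-measure mixtures. *J. R. Stat. Soc. B* 75, 499–529, 2013.

[KN63] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* 13, 1963.

[LGF10] D. Lin, E. Grimson and J. Fisher. Construction of dependent Dirichlet processes based on Poisson processes. *NIPS*, 2010.

[LNP14] A. Lijoi, B. Nipoti and I. Prünster. Bayesian inference with dependent normalized completely random measures. *Bernoulli* 20, 1260–1291, 2014.

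[LP17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[RT09] V. Rao and Y. W. Teh. Spatial normalized Gamma processes. *NIPS*, 2009.

[Yu08] Y. Yu. On the maximal correlation coefficient. *Statist. Probab. Lett.* 78, 2008.

## A Proofs

**Proof of Lemma 1.** Given the jumps, the locations are independent with law $H$, and $\mu_2(B)$ has constant mean $H(B)$. The covariance is therefore the mean of the conditional covariance. This is $H(B)(1-H(B))$ times $\mathbb E\sum_kJ_k^2/(Z_1Z_2)$, where the sum is over the jumps of $\xi_0$. By the Mecke formula,
$$\mathbb E\sum_k\frac{J_k^2}{Z_1Z_2}=c\int\mathbb E\left[\frac{s}{s+Z_1}\cdot\frac{s}{s+Z_2}\right]\rho(ds). \tag{2}$$
Applying $1/z=\int_0^\infty e^{-uz}du$ to both denominators shows that (2) equals $cI(a,b,c)$. In the same way, the variance is $H(B)(1-H(B))$ times
$$\tau_i=m_i\int\mathbb E\left[\Big(\frac{s}{s+Z_i}\Big)^2\right]\rho(ds). \tag{3}$$
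∎

**Proof of Lemma 2.** Write $I=I(a,b,c)$ and $R=\psi'(u+v)$. We have $0<X,R\le\psi'(u)$ and $0<Y,R\le\psi'(v)$, and also $K\le e^{-c(\psi(u)+\psi(v))/2}$. Hence each of $[XY]$, $[XR]$, $[YR]$ and $[R^2]$ is at most $4/c^2$. Differentiation gives
$$-\partial_uK=(aX+m_1R)K,\qquad \partial_uY=-\psi''(u+v).$$

For fixed $v>0$, the product $YK$ tends to $0$ as $u\to0$ and as $u\to\infty$. Integrating by parts in $u$, and symmetrically in $v$, gives
$$I=a[XY]+m_1[YR],\qquad I=b[XY]+m_2[XR]. \tag{4}$$
Since $Y+R=\psi'(v)$ does not depend on $u$,
$$\big[(Y+R)(aX+m_1R)\big]=\int_0^\infty\psi'(v)e^{-m_2\psi(v)}dv=\frac1{m_2}.$$
By the first equation of (4), the left side is $I+a[XR]+m_1[R^2]$. Multiply by $m_2$ and eliminate $[XR]$ with the second equation. As $m_2+a=M$, we obtain
$$MI=1-m_1m_2[R^2]+ab[XY]. \tag{5}$$

Now $R^2=\iint e^{-(s+t)(u+v)}st\,\rho(ds)\rho(dt)$. By Tonelli's theorem,
$$m_1m_2[R^2]=\iint\mathbb E\left[\frac{m_1m_2}{(s+t+Z_1)(s+t+Z_2)}\right]st\,\rho(ds)\rho(dt)=\langle F_1,F_2\rangle,$$
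where $\langle\cdot,\cdot\rangle$ is the inner product of $\|\cdot\|$. This derivation is also valid for the masses $(0,0,m_i)$, where (5) reads $\tau_i=1-\|F_i\|^2$. Therefore
$$1-\langle F_1,F_2\rangle=\frac{\tau_1+\tau_2}2+\frac12\|F_1-F_2\|^2.$$
Substituting this in (5) proves the identity. ∎

**Proof of Theorem 1.** *Lower bound.* If $a,b>0$, then $ab[XY]>0$. Otherwise $m_1\ne m_2$, and for given $(t,Z_1,Z_2)$ the equation $F_1=F_2$ holds for at most one $s$. A jump measure is not concentrated at one point, so $\|F_1-F_2\|>0$. In both cases Lemma 2 gives the strict inequality in (1). The arithmetic–geometric mean inequality then gives $r>c/M$.

*Upper bounds.* Let $A_j=\tilde\xi_j(\mathbb X)$. The shared jumps satisfy $\sum_kJ_k^2\le A_0^2$, and $Z_1Z_2\ge A_0(A_0+A_1+A_2)$. So
$$\gamma\le\mathbb E\frac{A_0}{A_0+A_1+A_2}=\int_0^\infty c\,\psi'(w)e^{-M\psi(w)}dw=\frac cM.$$

The Cauchy–Schwarz inequality applied to (2) and (3) gives $r\le c/\sqrt{m_1m_2}$. Equality would require a constant $k$ such that $s+Z_1=k(s+Z_2)$ almost surely, for $\rho$-almost every $s$. Two such values of $s$ force $k=1$ and $A_1=A_2$. This is impossible, because $A_1$ and $A_2$ are independent and at least one is not constant.

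*Attainment.* For $\rho=g_{\theta,1}$ we have $\tau_i=1/(1+\theta m_i)$. By (1), $r\to c/M$ as $\theta\to0$. A change of variables gives
$$\theta I=\iint\Big(1+\frac{u+v}\theta\Big)^{-2-\theta c}\Big(1+\frac u\theta\Big)^{-\theta a}\Big(1+\frac v\theta\Big)^{-\theta b}du\,dv .$$
For $\theta\ge3/c$, the integrand is at most $(1+c(u+v)/3)^{-3}$, which is integrable. Hence $\theta I\to1/(m_1m_2)$ and $r\to c/\sqrt{m_1m_2}$ as $\theta\to\infty$. By dominated convergence $r$ is continuous in $\theta>0$, so it takes every intermediate value. ∎

**Proof of Theorem 2.** Implied constants depend only on $(a,b,c)$.

*Linearizing the exponent.* Rescale the jumps so that $\psi(1)=1$, and let
$$h(w)=\psi(w)-w\psi'(w)=\int_0^w-t\,\psi''(t)\,dt,\qquad \eta=h(1).$$
Under the map $(u,v)\mapsto w=u+v$, the measure $-\psi''(u+v)\,du\,dv$ becomes $dh(w)$. In particular, $\tau_1\ge m_1e^{-m_1}\eta$. It therefore suffices to prove the inequality with error $O(\eta)$, and we may assume $\eta\le1/2$.

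We have $\psi'(1)=1-\eta$. Since $-\psi''$ decreases, $-\psi''(w)\le2\eta$ for $w\ge1$. Concavity and Taylor's formula give
$$w\le\psi(w)\le w+\eta\quad(w\le1),\qquad w-\eta w^2\le\psi(w)\le w\quad(w\ge1).$$
Put $W=1/(2\eta)$. Then $\psi(w)\ge w/2$ on $[0,W]$, so for $w=u+v\le W$,
$$|K(u,v)-e^{-m_1u-m_2v}|\le M\eta\max(1,w^2)\,e^{-cw/2}.$$
The measure $dh$ has mass $\eta$ on $(0,1]$ and density at most $2\eta w$ beyond $1$. The integral of this bound against $dh$ is thus $O(\eta^2)$.

For $w>W$, both $K$ and $e^{-m_1u-m_2v}$ are at most $e^{-c\psi(w)}$. Integrating by parts and using $h\le\psi$,
$$\int_W^\infty e^{-c\psi}\,dh\le\int_{W/2}^\infty cx\,e^{-cx}dx=O(\eta^2).$$

Let $f_i(s)=s/(s+m_i)$. We have shown that $I(a,b,c)$ differs by $O(\eta^2)$ from
$$\iint-\psi''(u+v)e^{-m_1u-m_2v}du\,dv=\int f_1f_2\,d\rho,$$
and this integral is at least $e^{-M}\eta$. The same argument applies to the masses $(0,0,m_i)$. Hence
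$$r=(1+O(\eta))\,r_0(\rho),\qquad r_0(\rho)=\frac{c\int f_1f_2\,d\rho}{\big(m_1\int f_1^2\,d\rho\cdot m_2\int f_2^2\,d\rho\big)^{1/2}}. \tag{6}$$

*The lower bound.* We argue as in the classical proof of the Kantorovich inequality. For every $s$,
$$(m_1+m_2)f_1f_2-m_1f_1^2-m_2f_2^2=\frac{(m_1-m_2)^2s^3}{(s+m_1)^2(s+m_2)^2}\ge0 .$$
Integrate, and apply the arithmetic–geometric mean inequality. This gives $r_0(\rho)\ge2c/(m_1+m_2)$, and (6) proves the stated inequality. Together with Theorem 1, it confines all limits to the stated interval.

*Examples.* Let $\pi$ be a nonzero finite measure with finite support in $(0,\infty)$, and take
$$\rho_\epsilon=\epsilon\pi+g_{\epsilon^{-2},\,\epsilon^2}.$$
As $\epsilon\to0$, we have $\psi(w)\to w$, and
$$-\psi''(w)/\epsilon=\int s^2e^{-sw}\pi(ds)+\epsilon(1+\epsilon^2w)^{-2}$$
stays bounded. For small $\epsilon$, $e^{-c\psi(w)}\le(1+cw/3)^{-3}$. Dominated convergence gives $\gamma/\epsilon\to c\int f_1f_2\,d\pi$ and $\tau_i/\epsilon\to m_i\int f_i^2\,d\pi$. So $\tau_i\to0$ and $r\to r_0(\pi)$.

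Now choose $\pi=\delta_{1/t}+\alpha m_1m_2t^{-2}\delta_t$ with $0\le\alpha\le1$. As $t\to0$,
$$r_0(\pi)\to\frac{c\,(1+\alpha)}{\sqrt{(m_1+\alpha m_2)(m_2+\alpha m_1)}} .$$
This is continuous in $\alpha$, and equals the two endpoints at $\alpha=0$ and $\alpha=1$. A diagonal sequence in $(t,\epsilon)$ gives each point of the interval. ∎

**Proof of Theorem 3.** Absorb $M$ into $\rho$, so that $c=q$ and $a=1-q$.

*A common representation.* For $x>0$ let $\phi(x)=\psi'(\psi^{-1}(x))$, which is positive and strictly decreasing. We have $\phi'(\psi(w))=\psi''(w)/\psi'(w)$, and this increases with $w$ because $(\psi'')^2\le\psi'\psi'''$ by Cauchy–Schwarz. So $\phi$ is convex. Define
$$D(x)=\frac{e^{qx}}{\phi(x)}\int_x^\infty-\phi'(t)e^{-qt}dt=1-q\int_0^\infty e^{-qz}\,\frac{\phi(x+z)}{\phi(x)}\,dz. \tag{7}$$
The second form shows that $0<D<1$. Substituting $x=\psi(u)$ and $t=\psi(u+v)$ in Lemma 1 gives
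$$\gamma=q\int_0^\infty e^{-x}D(x)\,dx,\qquad \tau=q\int_0^\infty e^{-qx}D(x)\,dx. \tag{8}$$

We use a standard single-crossing argument, as in [KN63]. Suppose a bounded function $G$ is positive on $(0,x_0)$, negative on $(x_0,\infty)$, and has $\int_0^\infty e^{-qx}G\,dx=0$. Then
$$\int_0^\infty e^{-x}G\,dx=\int_0^\infty\big(e^{-(1-q)x}-e^{-(1-q)x_0}\big)e^{-qx}G\,dx>0. \tag{9}$$

*Upper bound.* Choose $L$ with $1-e^{-qL}=\tau$, and let $D_+=1_{(0,L)}$. Applying (9) to $G=D_+-D$ gives $\gamma<q(1-e^{-L})$, which is the stated bound.

*Lower bound.* Let $\kappa(t)=(1-e^{-t})/t$, with $\kappa(0)=1$. This function decreases from $1$ to $0$, and
$$\kappa'(t)=\frac{1-\kappa(t)}t-\kappa(t)<0.$$
Let $\ell=-\phi/\phi'$ and $\Lambda=\kappa^{-1}(D)>0$. Convexity gives $\phi(x+z)/\phi(x)\ge(1-z/\ell(x))_+$, with strict inequality for $z>\ell(x)$. By (7), $D<\kappa(q\ell)$, so $\Lambda>q\ell$. Differentiating the first form in (7),
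$$\kappa'(\Lambda)\Lambda'=D'=qD-\frac{1-D}{\ell}<q\Big(D-\frac{1-D}{\Lambda}\Big)=-q\,\kappa'(\Lambda).$$
Thus $\Lambda'>-q$, and $\Lambda(x)+qx$ is strictly increasing.

For $\lambda>0$ put $D_-(x)=\kappa((\lambda-qx)_+)$ and $y=\lambda/q$. Expanding the exponentials in power series,
$$q\int_0^\infty e^{-qx}D_-\,dx=e^{-\lambda}\Big(1+\int_0^\lambda\frac{e^t-1}{t}dt\Big)=\mathbb E\frac1{\max(N,1)}, \tag{10}$$
$$q\int_0^\infty e^{-x}D_-\,dx=qe^{-y}+e^{-y}\int_0^y\frac{e^t-e^{(1-q)t}}{t}dt=qe^{-y}+\sum_{n\ge1}\frac{e^{-y}y^n}{n!}\cdot\frac{1-(1-q)^n}{n}. \tag{11}$$
The left side of (10) decreases continuously and strictly from $1$ to $0$ in $\lambda$, so exactly one $\lambda$ makes it equal to $\tau$. Given $N+N'=n$, the variable $N$ is binomial with parameters $(n,q)$. Hence (11) is the stated lower bound.

The sign of $D-D_-$ is that of $\lambda-qx-\Lambda(x)$, which is strictly decreasing. By (8) and (10), $\int e^{-qx}(D-D_-)\,dx=0$. The sign therefore changes exactly once, from positive to negative, and (9) proves the lower bound.

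*Sharpness of the lower bound.* Take $\rho=y\delta_1+g_{\epsilon,1}$, so that
$$\psi(w)=y(1-e^{-w})+\epsilon\log(1+w).$$
Fix $x$, write $w=\psi^{-1}(x)$, and let $\epsilon\to0$.

- If $x<y$, then $w\to-\log(1-x/y)$ and $\phi(x)\to y-x$. By monotonicity, $\phi\to0$ on $[y,\infty)$. So (7) gives $D(x)\to\kappa(q(y-x))$.
- If $x>y$, then $w\to\infty$ and $\epsilon\log(1+w)\to x-y$. Since $\epsilon\le(1+w)\phi(x)\le y+\epsilon$, we get $\epsilon\log\phi(x)\to y-x$. Hence $\phi(x+z)/\phi(x)\to0$ for every $z>0$, and $D(x)\to1$.

Thus $D\to D_-$ almost everywhere.

*Sharpness of the upper bound.* Take $\rho=g_{\epsilon,\beta}+g_{1/\epsilon,\epsilon}$ with $\beta=e^{L/\epsilon}$, so that
$$\psi(w)=\epsilon\log(1+\beta w)+\epsilon^{-1}\log(1+\epsilon w).$$
As $\epsilon\to0$, $\psi(w)\to L+w$ and $\psi'(w)\to1$, locally uniformly on $(0,\infty)$.

- If $x>L$, then $\phi(x+z)\to1$ for all $z\ge0$, so $D(x)\to0$.
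- If $x<L$, then $w=\psi^{-1}(x)\le e^{(x-L)/\epsilon}\to0$, and so $\epsilon\log(1+\beta w)\to x$. From $\phi(x)=\epsilon\beta/(1+\beta w)+1/(1+\epsilon w)$ we get $\epsilon\log\phi(x)\to L-x$. As $\phi$ is decreasing, $\phi(x+z)/\phi(x)\to0$ for every $z>0$, and $D(x)\to1$.

Thus $D\to D_+$ almost everywhere.

In both families, (8) and bounded convergence show that $\tau_2\to\tau$ and that $\gamma$ tends to the corresponding bound. It remains to make $\tau_2=\tau$ exactly. For fixed $\epsilon$, (7) and (8) show that $\tau_2$ is continuous in the parameter $y$ or $L$. Its limit as $\epsilon\to0$ is strictly monotone in that parameter. The intermediate value theorem therefore gives $y_\epsilon\to y$, or $L_\epsilon\to L$, with $\tau_2=\tau$ for all small $\epsilon$. The limits computed above are unchanged along these parameters. ∎

**Proof of Corollary 1.** The two measures form an overlapping pair with masses $(\sum_{j\ne k}M_j,0,M_k)$. Apply Theorem 1. ∎

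**Proof of Corollary 2.** The accepted and rejected atoms form independent CRMs with jump measure $\rho$. Their masses are $M\bar q$ and $M(1-\bar q)$, and their base measures are $H_q$ and $(1-q)H/(1-\bar q)$. Their jumps are thus distributed as those of the stated pair.

Given these jumps, $S^q(\mu)(B)$ has constant mean $H_q(B)$. As in Lemma 1, the covariance is $\gamma H_q(B)(1-H_q(B))$. The variances are $\tau_1H(B)(1-H(B))$ and $\tau_2H_q(B)(1-H_q(B))$. Theorem 1 gives the range of $r$. ∎

**Proof of Corollary 3.** Every $\mu'_k$ has mass $m$. The atoms present at both times, only at time $k$, and only at time $k+n$ form independent Poisson processes. Their masses are $c=q^nm$ and $a=b=(1-q^n)m$.

Given the jumps, the atoms are independent and every location has law $H$. The two locations of a shared atom have the law of $(x_0,x_n)$. As in Lemma 1, the covariance is $\gamma\operatorname{Cov}(1_B(x_0),1_B(x_n))$. Theorem 1 gives the bounds on $r_n$, and the limits $\theta\to0$ and $\theta\to\infty$ in its proof apply at every lag. ∎

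**Proof of Corollary 4.** Put $V=\operatorname{Var}H(B)$ and $U=H(B)(1-H(B))$. Conditioning on $(\rho,H)$ gives
$$\operatorname{Cov}(\mu_1(B),\mu_2(B))=V+\mathbb E[\gamma U],\qquad \operatorname{Var}\mu_i(B)=V+\mathbb E[\tau_iU].$$
Either $V>0$, or $U>0$ with positive probability. By (1) and $c/M<1$, the covariance exceeds $c/M$ times the arithmetic mean of the two variances. It therefore exceeds $c/M$ times their geometric mean. ∎
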